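\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\prune}{\mathsf{Prune}}
\newcommand{\cex}{\mathsf{Cex}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\title{What Locally-Optimized Counterexamples Are Worth in Exists-Forall Solving over the Reals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A $\delta$-decision procedure for $\exists\forall$-formulas can improve each counterexample by local optimization before using it. We ask whether this lowers the worst-case number of counterexamples, and find that the answer depends on smoothness as Sard's theorem does. Our formulas have $n\ge2$ existential and $m$ universal variables in $[0,1]$, derivatives bounded up to order $s\ge2$, and one literal per clause that involves the existential variables. The ground solver is adversarial, and the optimizer returns only a nearly stationary point with bounded multipliers. For branch-and-prune with second-order accurate pruning, local optimization changes the exponent of $1/\delta$ from $n$ to exactly $n-1+\min(1,m/s)$. For counterexample-guided synthesis with $m\ge n$, it lowers the exponent from $(n+1)/2$ to $n/2$ when $s>2m+2$, which globally optimal counterexamples cannot beat, and leaves it unchanged when $s\le m-n+1$.
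\end{abstract}

\section{Introduction}

Delta-decision procedures~\cite{gac} solve nonlinear formulas over the reals up to a one-sided numerical error $\delta$. Kong, Solar-Lezama and Gao~\cite{ksg} extended them to $\exists\forall$-formulas, which express problems such as global optimization and Lyapunov function synthesis. Their algorithm asks a ground solver for a counterexample to a universally quantified clause, and uses it to prune a box of values for the existential variables. A ground solver has no reason to return a good counterexample, so they first pass it to a local optimizer. In their experiments the effect ranges from a sixfold slowdown to a 250-fold speedup.

Does this step carry any guarantee? At first sight it should not. The solver decides where the optimizer starts, and a local minimum may violate the clause by only $\delta$ while the global minimum would refute the whole formula. However, to delay the algorithm for a long time the solver needs such poor local minima at a great many different levels. Sard's theorem says that a sufficiently smooth function cannot supply them.

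We turn this observation into bounds for branch-and-prune and for Counterexample-Guided Inductive Synthesis (CEGIS)~\cite{sl}, which keeps all its counterexamples. We work with \emph{guarded} clauses, where only one literal involves the existential variables. Both encodings evaluated in~\cite{ksg} have this shape, although some of the test functions there are not smooth. Without a restriction on the literals, no choice of counterexamples improves on $\delta^{-n}$ rounds (Proposition~\ref{prop:any}).

Table~\ref{tab} gives the results. For branch-and-prune, local optimization improves the exponent exactly when $s>m$. We also determine how the gain depends on the stopping tolerance of the optimizer. For CEGIS with $m\ge n$ and $s>2m+2$, nearly stationary points have the same worst-case order as the best possible counterexamples. On polynomial formulas this holds for both algorithms. We count counterexamples only, and not the time spent inside the solver or the optimizer.

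\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Counterexamples & Branch-and-prune & CEGIS ($m\ge n$)\\
\hline\hline
Arbitrary & $n$ & $(n+1)/2$\\
\hline
 & & $(n+1)/2$ if $s\le m-n+1$\\
Locally optimized, $C^s$ & $n-1+\min(1,m/s)$ & above $n/2$ if $s<2(m-n+1)$\\
 & & $n/2$ if $s>2m+2$\\
\hline
Locally optimized, polynomial & $n-1$ & $n/2$\\
\hline
Best possible choice & at least $n-1$ & at least $n/2$\\
\hline
\end{tabular}
\caption{Exponent of $1/\delta$ in the worst-case number of rounds on guarded formulas with $n\ge2$, under the assumptions of Sections~\ref{sec:prelim} and~\ref{sec:alg}.}\label{tab}
\end{table}

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:alg} states the two algorithms. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

\paragraph{Related Work.}
No bound on the number of counterexamples is stated in~\cite{ksg}. In semi-infinite programming, CEGIS with globally most violated counterexamples is the method of Blankenship and Falk~\cite{bf}. The best general iteration bound we know for it is the packing bound $O(\delta^{-n})$; see~\cite{mb} and~\cite[Theorem~5]{tjk}. Turan, J\"aschke and Kannan~\cite{tjk} reach $O(\delta^{-n/2})$ with a different method, which uses optimally chosen affine functions as counterexamples and assumes that a global minimizer depends regularly on the existential variables. Theorem~\ref{thm:cegis} gives this rate for ordinary counterexamples, with no global optimization and no assumption on the minimizers. Harwood et al.~\cite{hpt} prove convergence when each counterexample attains a fixed fraction of the largest violation, which a local minimum need not do. Jha and Seshia~\cite{js} compare kinds of counterexamples by what CEGIS can learn from them in the limit. Box counts for finitely many constraints are studied as the cluster problem~\cite{dk,kb}.

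Our use of Taylor polynomials and short semialgebraic paths comes from Yomdin's quantitative Sard theorem~\cite{y,yc}, and our hard instances adapt the staircase functions of Whitney~\cite{w} and Yomdin. We need versions that allow for parameters and for gradients of any size. For CEGIS we also prove an approximate, quantitative form (Lemma~\ref{lem:lagr}) of the classical fact that the critical points of a family of functions generate a Lagrangian set~\cite{agv}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Guarded Formulas and Stationary Counterexamples}

Fix integers $n\ge2$, $m\ge1$, $s\ge2$ and a constant $K$ that is large enough in terms of them. Let $X=[0,1]^n$ and $Y=[0,1]^m$. We write $|\cdot|$ for the Euclidean norm and $\norm B$ for the length of the longest side of a box $B$.

\begin{definition}[Guarded Formulas]
A \emph{guarded formula} $\varphi(x)$, with $x\in X$, is a conjunction of at most $K$ clauses
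\[
\forall y\in Y\ \big(f(x,y)\ge0\ \vee\ g_1(y)\ge0\ \vee\dots\vee\ g_k(y)\ge0\big),\qquad 0\le k\le K,
\]
whose functions are $C^s$ with all partial derivatives of orders $0,\dots,s$ bounded by $K$. It is \emph{polynomial} if they are polynomials of degree at most $K$.
\end{definition}

The weakening $\varphi^{-\delta}$ replaces each right-hand side $0$ by $-\delta$. An algorithm is \emph{$\delta$-complete} if it terminates and correctly reports either that $\varphi$ is unsatisfiable (\textbf{unsat}) or that $\varphi^{-\delta}$ is satisfiable (\textbf{$\delta$-sat}).

The double-sided error control of~\cite{ksg} strengthens the negated clause by $\varepsilon$ and solves it with precision $\delta'$, where $\delta'<\varepsilon<\delta$ are fixed multiples of $\delta$. Put $\gamma=\varepsilon-\delta'$. On a box $B\subseteq X$, the ground solver either proves that all of $B$ satisfies the weakened clause, or finds a \emph{counterexample}: a pair $(a,b)\in B\times Y$ with $f(a,b)\le-\gamma$ and $g_1(b),\dots,g_k(b)\le-\gamma$. The local optimizer then decreases $f(a,\cdot)$ while keeping these conditions. We use only the following property of its output.

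\begin{definition}[Stationary Counterexamples]\label{def:stat}
Add to the list $g_1,\dots,g_k$ the functions $-y_i$ and $y_i-1$ that define $Y$. A counterexample $(a,b)$ is \emph{$\eta$-stationary} if there are a set $J$ of indices with $|g_j(b)|\le\delta$ for $j\in J$, and multipliers $\lambda\in[0,K]^J$, such that
\[
\Big|\nabla_yf(a,b)+\sum_{j\in J}\lambda_j\nabla g_j(b)\Big|\le\eta .
\]
\end{definition}

If $k=0$, every local minimizer is $0$-stationary. With guards, the bound on $\lambda$ is a constraint qualification. For small $\delta$ and suitable $K$, it holds at local minimizers whenever the Mangasarian--Fromovitz condition holds throughout $\{y: g_j(y)\le0\text{ for all }j\}$. The choice $\eta=\infty$ means that no optimization is done.

We combine the solver and the optimizer into an oracle $\cex_\eta(B)$. It returns an $\eta$-stationary counterexample to some clause with $a\in B$, or it returns \textsf{none}. The second answer is allowed only if all of $B$ satisfies $\varphi^{-\delta}$. A \emph{round} is one call of the oracle. Worst cases range over formulas, which may depend on $\delta$, and over all permitted answers.

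Throughout, $\delta$ is small. Constants, including those hidden in $O(\cdot)$ and $\lesssim$, depend only on $n,m,s,K$, the ratio $\gamma/\delta$, and the constants $K',\kappa$ of Section~\ref{sec:alg}. We write $C$ for large constants and $c$ for small positive ones.

\subsection{Semialgebraic Sets}

Call a set or map \emph{simple} if it is defined by a Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$ in $O(1)$ variables. The coefficients are unrestricted. We use these standard facts; see~\cite{bpr} and~\cite[Chapter~4]{yc}.
\begin{description}
\item[(S1)] Projections of simple sets are simple. A simple set has $O(1)$ connected components, and two points of a component are joined in it by a simple continuous path.
\item[(S2)] Along such a path, a simple continuous function $U$ has $O(1)$ monotone $C^1$ pieces. Hence $\int w(U)\,|dU|\lesssim\int_{\operatorname{range}U}w$ for every continuous $w\ge0$.
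\item[(S3)] A simple surjection onto a set $A\subseteq\RR^d$ has a simple section, which is $C^1$ on a simple open subset of full measure in $A$.
\item[(S4)] A simple $C^1$ map $\Phi$ from an open subset of $\RR^d$ to $\RR^d$ satisfies $\int|\det D\Phi|\lesssim\vol(\operatorname{range}\Phi)$. This is the area formula, as fibers have $O(1)$ isolated points.
\end{description}
We also need a coordinate version of Vitushkin's inequality~\cite{yc}. Let $\pi_I$ be the projection onto the coordinates in $I$.

\begin{lemma}\label{lem:cover}
A bounded simple set $A\subseteq\RR^d$ meets $O\big(\sum_I r^{-|I|}\vol_{|I|}(\pi_IA)\big)$ cubes of any grid of mesh $r$. The sum is over $I\subseteq\{1,\dots,d\}$, and $I=\emptyset$ contributes $1$.
\end{lemma}
\begin{proof}
Translating the grid changes the count by a bounded factor, so translate it at random. For each closed cube meeting $A$, take a face of least dimension that meets $A$. Its relative boundary misses $A$, so its relative interior contains a whole component of $A\cap V$, where $V$ is the flat it spans. Each flat has $O(1)$ such components, and each face lies in at most $2^d$ cubes. The expected number of grid flats that fix the coordinates in $I$ and meet $A$ is $r^{-|I|}\vol_{|I|}(\pi_IA)$. \qed
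\end{proof}

\section{Algorithms}\label{sec:alg}

At a counterexample all guards are false, so $\varphi$ implies the ground constraint $f(x,b)\ge0$. Both algorithms discard only points that violate such constraints, and both report $\delta$-sat only when the oracle returns \textsf{none}. Their answers are therefore correct. The bounds in this section prove termination, and so $\delta$-completeness, for every $\eta$.

\subsection{Branch-and-Prune}

Algorithm~\ref{alg} is the procedure of~\cite{ksg} on guarded formulas, with two stopping rules made specific. We report $\delta$-sat as just described. We also leave the pruning loop once it fails to shrink the box by a fixed factor $\kappa\in(0,1)$, since an exact fixed point need not be reached in finitely many steps.

\begin{algorithm}[ht]
\caption{Branch-and-Prune with Optimized Counterexamples}\label{alg}
\begin{algorithmic}[1]
\State $S\gets\{X\}$
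\While{$S\ne\emptyset$}
  \State remove a box $B$ from $S$
  \Repeat
    \State $w\gets\norm B$; call $\cex_\eta(B)$
    \If{the answer is \textsf{none}} \Return \textbf{$\delta$-sat} \EndIf
    \State $B\gets\prune(B,\,f(x,b)\ge0)$ for the returned clause and pair $(a,b)$
  \Until{$B=\emptyset$ or $\norm B>\kappa w$}
  \If{$B\ne\emptyset$} bisect a longest side of $B$ and add both halves to $S$ \EndIf
\EndWhile
\State \Return \textbf{unsat}
\end{algorithmic}
\end{algorithm}

The operator $\prune$ returns a sub-box of $B$ containing all solutions of the constraint in $B$. We assume it is \emph{second-order accurate}: for some constant $K'$, it returns $\emptyset$ whenever $\max_Bf(\cdot,b)<-K'\norm B^2$. The exact box hull and the centered interval form have this property.

A round \emph{survives} if it leaves a nonempty box. The rounds form a binary tree in which only surviving rounds have children, so it suffices to count those. A round has \emph{scale} $r\in\{1,\frac12,\frac14,\dots\}$ if its input box satisfies $r/2<\norm B\le r$.

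\begin{lemma}\label{lem:rounds}
A surviving round has scale $r\gtrsim\delta$. If $r\le c\sqrt\delta$, its counterexample satisfies
\begin{equation}\label{eq:survive}
\gamma\le|f(a,b)|\le2nr\,|\nabla_xf(a,b)|_\infty .
\end{equation}
Any cube of side $r$ meets the input boxes of $O(1)$ rounds of scale $r$. In particular, Algorithm~\ref{alg} takes $O(\delta^{-n})$ rounds.
\end{lemma}
\begin{proof}
Second-order accuracy and Taylor's theorem give $\gamma\le|f(a,b)|\le nr|\nabla_xf(a,b)|_\infty+O(r^2)$. This proves the first two claims.

Between consecutive rounds of scale $r$ on a branch, either $\norm B$ shrinks by the factor $\kappa$, or a side longer than $r/2$ is halved. So each branch has $O(1)$ rounds of scale $r$, and it suffices to count the topmost ones. The \emph{cell} of such a round is the box cut out of $X$ by the bisecting hyperplanes above it, ignoring all pruning. The cells contain the input boxes and have disjoint interiors. Each of those bisections halved a side longer than $r/2$, so every side of a cell has length at least $r/4$. By volume, only $O(1)$ cells meet a cube of side $r$. Summing $r^{-n}$ over the scales gives the last claim. \qed
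\end{proof}

\subsection{CEGIS}

CEGIS stores every constraint $f(x,b)\ge0$ it has found. In each round it solves their conjunction with precision $\gamma/2$. It reports unsat if the ground solver does. Otherwise it receives an arbitrary candidate $a\in X$ with $f(a,b)\ge-\gamma/2$ for all stored constraints, and calls $\cex_\eta(\{a\})$. The following baseline uses a volume argument of the kind familiar from convex approximation~\cite{du}.

\begin{proposition}\label{prop:raw}
On guarded formulas, CEGIS takes $O(\delta^{-(n+1)/2})$ rounds for every $\eta$.
\end{proposition}
\begin{proof}
Let $(a_i,b_i)$, $i\le N$, be the first $N$ counterexamples, and let $p_i=\nabla_xf(a_i,b_i)$ for the clause concerned. For $j>i$ and $\Delta=a_j-a_i$, Taylor's theorem gives $p_i\cdot\Delta+M|\Delta|^2\ge\gamma/2$ with a constant $M$. Consider the points $z=a_i-tp_i/(2M)+w$ with $\frac14\le t\le\frac12$ and $|w|\le c\sqrt\delta$. They satisfy
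\[
|z-a_j|^2-|z-a_i|^2\ge(1-t)|\Delta|^2-2w\cdot\Delta+\frac{t\gamma}{2M}\ge\frac\gamma{8M}-2|w|^2\gtrsim\delta .
\]
With $R=|p_i|+\sqrt\delta$, these points lie within $O(R)$ of $a_i$ and fill a volume $\gtrsim R\delta^{(n-1)/2}$. Let $D_i(z)$ be the distance from $z$ to $\{a_i,\dots,a_N\}$. Then $D_{i+1}\ge D_i$ everywhere, and $D_{i+1}-D_i\gtrsim\delta/R$ on these points. So the integral of $D_i$ over a large fixed ball grows by $\gtrsim\delta^{(n+1)/2}$ at each step. It is bounded, which proves the claim. \qed
\end{proof}

\section{Upper Bounds}\label{sec:upper}

There are $O(1)$ clauses, so we count the counterexamples to one of them. We first replace its functions locally by polynomials.

\begin{definition}[Models]
Let $1/\rho$ be a positive integer, $\delta\le\tau\le\rho^2$ and $\eta\le\tau/\rho$. Cut $X\times Y$ into cubes of side $\rho$, called \emph{tiles}. A \emph{$(\rho,\tau)$-model} assigns to each tile polynomials $F(x,y)$ and $G_j(y)$ of degree $O(1)$. On the tile they approximate $f$ and $g_j$ within $O(\tau)$, their gradients are accurate within $O(\tau/\rho)$, and the second derivatives of $F$ are $O(1)$.
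\end{definition}

Taylor polynomials of degree $s-1$ give a $(\rho,\rho^s)$-model whenever $\rho^s\ge\delta$ and $\rho^{s-1}\ge\eta$. Rounding $\rho\le1$ up to the reciprocal of an integer changes only constants. A polynomial clause is its own $(1,\delta)$-model when $\eta\le\delta$.

Fix a tile $P$ and one of the $O(1)$ index sets $J$. Put $E=\nabla_yF+\sum_{j\in J}\lambda_j\nabla G_j$. Every $\eta$-stationary counterexample in $P$ with index set $J$, together with its multipliers, lies in the simple set
\[
Z_0=\big\{(x,y,\lambda)\in P\times[0,K]^J:\ |E|\le C\tau/\rho,\ \ |G_j|\le C\tau\text{ for }j\in J\big\}.
\]
Both upper bounds rest on the following identity of $1$-forms in $(x,y,\lambda)$:
\begin{equation}\label{eq:form}
\nabla_xF\cdot dx=dF+\sum_{j\in J}\lambda_j\,dG_j-E\cdot dy .
\end{equation}
By (S2), the last two terms have total absolute integral $O(\tau)$ along any simple path in $Z_0$.

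\subsection{Branch-and-Prune}

We show that, within one tile, the counterexamples of surviving rounds occupy about as many cubes as a thickened hypersurface does. For a tile $P$ with center $z_P$, let $A_P=\rho+|\nabla f(z_P)|_\infty$, with the gradient taken in all $n+m$ variables. Then $|\nabla f|\lesssim A_P\lesssim1$ on $P$. Let $r_0=c\min(\sqrt\delta,\rho\delta/\tau)$, so that $r_0\le\rho$.

\begin{lemma}\label{lem:tile}
Let $r\le r_0$. Let $W$ be the set of $a$ for which some $\eta$-stationary counterexample $(a,b)\in P$ satisfies~\eqref{eq:survive}. Then $W$ meets
\[
O\big((\rho/r)^{n-1}(\tau/\delta)\log(2+rA_P/\delta)\big)
\]
cubes of a grid of mesh $r$. It is empty unless $r\gtrsim\delta/A_P$ and $|f(z_P)|\le C_1\rho A_P$, for a constant $C_1$.
\end{lemma}
\begin{proof}
The last sentence follows from $\gamma\le|f(a,b)|\lesssim rA_P$ and $r\le\rho$.

Take such a counterexample, and let $x_i$ be a coordinate with the largest $|\partial_if(a,b)|$. By~\eqref{eq:survive} this derivative is at least $\gamma/(2nr_0)$. For small $c$, that exceeds twice the gradient error of the model, so $|\partial_iF|\ge|f|/(4nr)$ at $(a,b)$. Thus the counterexample lies in the simple set $Z\subseteq Z_0$ defined by
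\[
4nr\,|\partial_iF|\ge\max(\gamma,|F|-C\tau),\qquad|F|\le C\tau+CrA_P .
\]
Fix the coordinates of $x$ other than $x_i$. The resulting slice of $Z$ has $O(1)$ components. Join two points of one component by a simple path, on which the left side of~\eqref{eq:form} is $\partial_iF\,dx_i$. Dividing by $\partial_iF$ and using (S2) gives
\[
|\Delta x_i|\lesssim r\int_0^{C\tau+CrA_P}\frac{dv}{\max(\gamma,v-C\tau)}+\frac{r\tau}{\gamma}
\lesssim\ell,\quad\text{where }\ell=\frac{r\tau}\delta\log\Big(2+\frac{rA_P}\delta\Big).
\]
By Fubini's theorem, the projection of $Z$ to $X$ has volume $O(\rho^{n-1}\ell)$. It lies in a cube of side $\rho$, so by Lemma~\ref{lem:cover} it meets $O((\rho/r)^{n-1}+\rho^{n-1}\ell/r^n)$ grid cubes. Sum over the $O(1)$ choices of $i$ and $J$. \qed
\end{proof}

Summing this over all tiles would lose a factor $1/\rho$. The next lemma recovers it: few tiles can be both steep and close to the zero set of $f$.

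\begin{lemma}\label{lem:sum}
The sum of $A_P$ over the tiles with $|f(z_P)|\le C_1\rho A_P$ is $O(\rho^{1-n-m})$.
\end{lemma}
\begin{proof}
Tiles with $A_P\le2\rho$ contribute $O(\rho^{1-n-m})$. Assign each other tile to an axis-parallel line through $z_P$ along which the derivative of $f$ at $z_P$ has absolute value at least $A_P/2$. There are $O(\rho^{1-n-m})$ lines, so it suffices to show that each contributes $O(1)$.

Let $\theta$ be the restriction of $f$ to one line. The assigned centers are $\rho$-separated points $t_l\in[0,1]$ with $|\theta(t_l)|\le2C_1\rho|\theta'(t_l)|$. Let $I_l$ be the interval about $t_l$ of radius $|\theta'(t_l)|/(4K)\le\frac14$. Suppose that $I_l$ meets $I_h$ and $|\theta'(t_l)|\ge|\theta'(t_h)|$. Since $|\theta''|\le K$, we have $|\theta'|\ge|\theta'(t_l)|/2$ between $t_l$ and $t_h$. Hence
\[
\tfrac12|\theta'(t_l)|\,|t_l-t_h|\le|\theta(t_l)|+|\theta(t_h)|\le4C_1\rho|\theta'(t_l)|,
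\]
and $|t_l-t_h|\le8C_1\rho$. So each point lies in $O(1)$ of the intervals, and their total length is $O(1)$. \qed
\end{proof}

\begin{theorem}[Branch-and-Prune]\label{thm:bp}
Let $\rho=\min\{1,\max(\delta^{1/s},\eta^{1/(s-1)})\}$. On guarded formulas, Algorithm~\ref{alg} with second-order accurate pruning takes
\[
O\big(\delta^{-n}\min(1,\rho^{s-m})\big)
\]
rounds. For $\eta\le\delta^{1-1/s}$ this is $O(\delta^{-(n-1)-\min(1,m/s)})$. On polynomial guarded formulas with $\eta\le\delta$, it takes $O(\delta^{-(n-1)})$ rounds.
\end{theorem}
\begin{proof}
We show that a $(\rho,\tau)$-model gives the bound $O(\delta^{-n}\tau\rho^{-m})$. The theorem then follows from the two models above and the bound $O(\delta^{-n})$ of Lemma~\ref{lem:rounds}.

By Lemma~\ref{lem:rounds}, the number of rounds of scale above $r_0$ is
\[
O(r_0^{-n})\lesssim\delta^{-n/2}+\delta^{-n}(\tau/\rho)^n\lesssim\delta^{-n}\tau\rho^{-m}.
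\]
For $r\le r_0$, each grid cube of side $r$ contains the point $a$ of only $O(1)$ rounds of scale $r$. Lemma~\ref{lem:tile} therefore bounds the surviving rounds of scale $r$ whose counterexample lies in $P$. Since $n\ge2$, the sum of that bound over dyadic $r\gtrsim\delta/A_P$ is $O((\rho A_P/\delta)^{n-1}\tau/\delta)$. Finally $A_P^{n-1}\lesssim A_P$, so by Lemma~\ref{lem:sum} the sum over tiles is $O(\delta^{-n}\tau\rho^{n-1}\rho^{1-n-m})$. \qed
\end{proof}

\subsection{CEGIS}

For CEGIS it is not enough to locate the counterexamples, because constraints found near one point can face in many directions. We must count positions and directions together. These have $2(n-1)$ degrees of freedom along a hypersurface, and we show that stationarity leaves only half of them.

Assume $\tau\lesssim\delta$. Write $x=(u,t)$, where $t$ is one coordinate and $u\in\RR^d$ with $d=n-1$. For $\mu\ge\gamma$ and $\sigma\ge\sqrt\mu$, let
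\begin{equation}\label{eq:Z}
Z=\big\{z\in Z_0:\ |F|\le C\mu,\ \ |\partial_tF|\ge\sigma,\ \ |\nabla_xF|_\infty\le2\sigma\big\}.
\end{equation}
Put $h=\sigma/\partial_tF$ and $q=h\nabla_uF$. On $Z$ we have $\frac12\le|h|\le1$ and $|q|\lesssim\sigma$. Wherever $\partial_tF\ne0$, identity~\eqref{eq:form} becomes
\begin{equation}\label{eq:contact}
\sigma\,dt+q\cdot du=h\,dF+\sum_{j\in J}h\lambda_j\,dG_j-hE\cdot dy .
\end{equation}

\begin{lemma}\label{lem:lagr}
The image $\Lambda\subseteq\RR^{2d}$ of $Z$ under $(u,q)$ meets $O((\rho/\sqrt\delta)^d)$ cubes of a grid of mesh $\sqrt\mu$.
\end{lemma}
\begin{proof}
On the tile, $\nabla_xF$ varies by $O(\rho)$. By~\eqref{eq:Z}, the quotient $q=\sigma\nabla_uF/\partial_tF$ then varies by $O(\rho)$ on $Z$. So $\Lambda$ has diameter $O(\rho)$, and $\vol(\pi_I\Lambda)\lesssim\rho^{|I|}$ for every $I$. We claim that
\begin{equation}\label{eq:vol}
\vol(\pi_I\Lambda)\lesssim\mu^i\rho^{d-i}\qquad\text{when }|I|=d+i,\ 1\le i\le d .
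\end{equation}
Given this, every term in Lemma~\ref{lem:cover} is $O((\rho/\sqrt\mu)^e)$ for some $0\le e\le d$. The lemma follows because $\mu\gtrsim\delta$ and $\rho\ge\sqrt\delta$.

Let $\omega=\sum_{l\le d}dq_l\wedge du_l$. The exterior derivative of~\eqref{eq:contact} is
\[
\omega=dh\wedge dF+\sum_{j\in J}d(h\lambda_j)\wedge dG_j-\sum_{l\le m}d(hE_l)\wedge dy_l .
\]
Each term has the form $\pm dU\wedge dV$, where the product of the oscillations of $U$ and $V$ on $Z$ is $O(\mu)$.

Write $\xi_1,\dots,\xi_{2d}$ for the coordinates $(u,q)$. On $\RR^{2d}$, wedging with $\omega^i$ is a bijection from constant $(d-i)$-forms to constant $(d+i)$-forms~\cite[Proposition~1.2.30]{hu}. So $\bigwedge_{l\in I}d\xi_l=\omega^i\wedge\beta$ for a constant form $\beta$ depending only on $d$ and $I$. Pull this identity back by a section $\zeta:\pi_I\Lambda\to Z$ given by (S3). The left side becomes the volume form of $\pi_I\Lambda$. The right side becomes a combination, with bounded coefficients, of $O(1)$ Jacobian determinants of simple maps
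\[
(U_1,V_1,\dots,U_i,V_i,\xi_{l_1},\dots,\xi_{l_{d-i}})\circ\zeta .
\]
Each of these maps takes values in a box of volume $O(\mu^i\rho^{d-i})$. Now (S4) gives~\eqref{eq:vol}. \qed
\end{proof}

\begin{lemma}\label{lem:class}
In one run of CEGIS, $O((\rho/\sqrt\delta)^{n-1})$ counterexamples lie in $Z$ and satisfy $f(a,b)\le-\mu$.
\end{lemma}
\begin{proof}
Subdivide $Z$ by grids of mesh $c\sqrt\mu$ in $(u,q)$, mesh $c\mu$ in the values of $F$ and of each $G_j$ with $j\in J$, and mesh $c\rho$ in $y$. Then take connected components. For constant $c$, Lemma~\ref{lem:lagr} leaves $O((\rho/\sqrt\delta)^{n-1})$ parts. The number $c$ enters the description of a grid piece only through coefficients, so the constants below do not depend on it.

Suppose one part contains two of the counterexamples, $z=(a,b,\lambda)$ and a later one with candidate $a'$. Join them by a simple path in that part, and write $a'-a=(\Delta u,\Delta t)$. By (S2), the right side of~\eqref{eq:contact} integrates to $O(c\mu)$. Along the path, both $\int|du|$ and $|q-q(z)|$ are $O(c\sqrt\mu)$. Hence
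\[
|h(z)\nabla_xF(z)\cdot(a'-a)|=|\sigma\Delta t+q(z)\cdot\Delta u|\lesssim c\mu .
\]
Since $|q(z)|\lesssim\sigma$ and $\sigma\ge\sqrt\mu$, this also gives $|a'-a|\lesssim c\sqrt\mu$. The gradient error of the model is $O(\delta/\rho)=O(\sqrt\mu)$. Taylor's theorem now gives $f(a',b)\le-\mu+O(c\mu)$, which is below $-\gamma/2$ for small $c$. So $a'$ could not have been a candidate after $b$ was stored. \qed
\end{proof}

\begin{theorem}[CEGIS]\label{thm:cegis}
On guarded formulas with $\eta\le\delta^{1-1/s}$, CEGIS takes
\[
O\big(\delta^{-n/2}+\delta^{-(n-1)/2-(m+1)/s}\log^2(1/\delta)\big)
\]
rounds. This is $O(\delta^{-n/2})$ when $s>2m+2$. On polynomial guarded formulas with $\eta\le\delta$, it also takes $O(\delta^{-n/2})$ rounds.
\end{theorem}
\begin{proof}
Use the model with $\rho=\delta^{1/s}$, or with $\rho=1$ in the polynomial case. Assign each counterexample to a tile containing it, and put $\nu=|f(a,b)|\ge\gamma$.

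If $|\nabla_xF(a,b)|_\infty<\sqrt\nu$, then $|\nabla_xf(a,b)|\lesssim\sqrt\nu$. So $f(x,b)<-\nu/2$ whenever $|x-a|\le c\sqrt\delta$, and no later candidate lies in this ball. There are $O(\delta^{-n/2})$ such rounds.

For any other counterexample, let $t$ be a coordinate of $x$ with the largest $|\partial_tF(a,b)|$. Choose $\mu\in\{\gamma,2\gamma,4\gamma,\dots\}$ with $\mu\le\nu<2\mu$, and then $\sigma\in\{\sqrt\mu,2\sqrt\mu,4\sqrt\mu,\dots\}$ with $\sigma\le|\partial_tF(a,b)|<2\sigma$. The counterexample lies in the corresponding set~\eqref{eq:Z}. There are $O(\rho^{-n-m}\log^2(1/\delta))$ choices of $P,J,t,\mu,\sigma$. By Lemma~\ref{lem:class} they account for $O(\delta^{-(n-1)/2}\rho^{-m-1}\log^2(1/\delta))$ rounds. \qed
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Our lower bounds for branch-and-prune hold for every sound pruning operator for the single ground constraint in use, every rule for leaving the pruning loop, and every way of splitting boxes into boxes. Let $T(x)=(x_1+\dots+x_n)/n$.

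\begin{lemma}\label{lem:cut}
Pruning a box with the constraint $T\ge v$ removes volume $O(\delta^n)$ from the set $\{T\ge v-3\delta\}$.
\end{lemma}
\begin{proof}
The removed part is a union of at most $2n$ boxes, each contained in $\{T<v\}$. In such a box, a point with $T\ge v-3\delta$ is within $3n\delta$ of the upper corner in every coordinate. \qed
\end{proof}

\subsection{Limits on Every Choice of Counterexamples}

\begin{proposition}\label{prop:any}
The following worst-case bounds hold however the counterexamples are chosen.
\begin{enumerate}
\item On polynomial guarded formulas, branch-and-prune needs $\Omega(\delta^{-(n-1)})$ rounds. If $m\ge n$, CEGIS needs $\Omega(\delta^{-n/2})$.
\item If two literals of a clause may involve $x$, branch-and-prune needs $\Omega(\delta^{-n})$ rounds. With $2n$ such literals and $m\ge n$, so does CEGIS. Affine literals suffice.
\end{enumerate}
\end{proposition}
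\begin{proof}
In each example $\varphi^{-\delta}$ is unsatisfiable, so all of $X$ must be excluded.

For the first part, take the two clauses $T\ge\frac12+2\delta$ and $T\le\frac12-2\delta$. By Lemma~\ref{lem:cut} and symmetry, a round removes volume $O(\delta^n)$ from the slab $|T-\frac12|\le\delta$, which has volume $\gtrsim\delta$. For CEGIS take $f=\sum_{i\le n}(x_i-y_i)^2-2\delta$, where each counterexample excludes a ball of radius $\sqrt{2\delta}$.

For the second part, take $\forall y\ |T(x)-y_1|\ge2\delta$. A round removes at most $2n$ boxes on which $T$ varies by at most $4\delta$, and these have sides at most $4n\delta$. For CEGIS take $\forall y\,\bigvee_{i\le n}|x_i-y_i|\ge2\delta$, where each counterexample excludes a cube of side $4\delta$. \qed
\end{proof}

\subsection{Staircases of Local Minima}

We now build formulas that one globally optimal counterexample refutes, but whose local minima delay the algorithms. Put $w_p(\rho)=\min(1,\rho^{s-p})$ for $p\ne s$, and $w_s(\rho)=\log^{-s}(2/\rho)$.

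\begin{lemma}\label{lem:stair}
Let $1\le p\le m$ and $0<\rho\le1$. There are a smooth function $H$ on $[0,1]^p$ with $C^s$ norm $O(1)$, a step $\alpha=c\rho^s$, and an even integer $N$ with $w_p(\rho)\lesssim N\alpha\le\frac14$, such that:
\begin{enumerate}
\item $H$ takes each of the values $0,\alpha,\dots,(N-1)\alpha$ on an open set;
\item $H$ takes each value in $\Gamma=\bigcup_{0\le l<N/2}[2l\alpha,(2l+1)\alpha]$ at a point where $|\nabla H|\le\rho^{s-1}$;
\item the maximum of $H$ is at least $n+1$ and is taken on an open set.
\end{enumerate}
\end{lemma}
\begin{proof}
We build a nondecreasing function $\psi$ from $2^L$ plateaus of length $\rho/6$. The plateau with binary index $\sum_{j<L}e_j2^j$ has height $\alpha\sum_{j<L}e_j2^{pj}$. If $j$ is the highest digit in which two consecutive indices differ, join their plateaus by a rescaled copy of a fixed smooth step, of length $\ell_j=\rho2^{pj/s}/6$. Its rise is at most $\alpha2^{pj}=c(6\ell_j)^s$. There are $2^{L-1-j}$ such ramps, so the total length has order $\rho2^L\sum_{j<L}2^{j(p/s-1)}$. This is of order $\rho2^L$, $\rho L2^L$ or $\rho2^{Lp/s}$ according as $p<s$, $p=s$ or $p>s$.

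Take the largest $L$ for which the total length is at most $\frac12$; the value $L=1$ is allowed. In all three cases $N=2^{pL}$ satisfies $N\rho^s=\Theta(w_p(\rho))$. Start $\psi$ at $0$ and extend it by a constant to $[0,1]$. Since $\ell_j\le1$, its derivatives up to order $s$ are $O(c)$. Let $\chi$ be a fixed smooth nondecreasing step, equal to $0$ on $[0,\frac12]$ and to $1$ on $[\frac34,1]$. Put
\[
H(y)=\sum_{i=1}^p2^{i-1}\psi(y_i)+(n+1)\chi(y_1).
\]
On a product of plateaus, the binary digits of $H/\alpha$ interleave those of the $p$ indices. This proves the first property. For the second, let $y_1$ cross a ramp with $j=0$, whose slope is $O(c\rho^{s-1})$, and keep the other coordinates on plateaus. The third holds near $(1,\dots,1)$. Finally take $c$ small. \qed
\end{proof}

\begin{theorem}[Branch-and-Prune]\label{thm:bplow}
With $\rho$ as in Theorem~\ref{thm:bp}, branch-and-prune needs $\Omega(\delta^{-n}w_m(\rho))$ rounds in the worst case, even on a single clause without guards. Thus the first bound of Theorem~\ref{thm:bp} is tight for every $\eta$ when $s\ne m$, and tight within a factor $O(\log^s(1/\delta))$ when $s=m$.
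\end{theorem}
\begin{proof}
Take $H$ from Lemma~\ref{lem:stair} with $p=m$, and let $f(x,y)=T(x)-\frac14-H(y)$. A maximizer of $H$ gives a stationary counterexample at every $x$, so the oracle always has an answer.

For each $v\in\Gamma$ there is a point $b$ with $|\nabla H(b)|\le\eta$ and $v\le H(b)\le v+\delta$. If $\eta\ge\rho^{s-1}$, this is the second property of $H$. Otherwise $\rho^s=\delta$, so $\alpha\le\delta$ and the first property supplies $b$, which is then a local minimizer of $f(x,\cdot)$.

Let $\Sigma=\{x\in X:T(x)-\frac14+\delta\in\Gamma\}$. The density of $T$ under the uniform measure on $X$ is bounded below on $[\frac18,\frac12]$, so $\vol\Sigma\gtrsim w_m(\rho)$. Given a box $B$ that meets $\Sigma$, let $a$ minimize $T$ on $B\cap\Sigma$. The oracle returns $a$ together with the point $b$ chosen above for $v=T(a)-\frac14+\delta$. The resulting constraint is $T\ge v'$, where $T(a)+\delta\le v'\le T(a)+2\delta$. So $(a,b)$ is a counterexample, and by Lemma~\ref{lem:cut} the round removes volume $O(\delta^n)$ from $\Sigma$. Other rounds, and all splits, remove none. The run cannot end before all of $\Sigma$ is removed. \qed
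\end{proof}

\begin{theorem}[CEGIS]\label{thm:cegislow}
Let $m\ge n$ and $p=m-n+1$. On guarded formulas CEGIS needs $\Omega(\delta^{-(n+1)/2}w_p(\delta^{1/s}))$ rounds in the worst case, even if every counterexample is a local minimizer. For $s\ne p$ this is
\[
\Omega\big(\delta^{-(n-1)/2-\min(1,p/s)}\big).
\]
\end{theorem}
\begin{proof}
Write $x=(u,t)$ and $y=(y',y'')$, with $u,y'\in[0,1]^{n-1}$. Take $H$ from Lemma~\ref{lem:stair} with $\rho=\delta^{1/s}$, and let
\[
f(x,y)=t+|u-y'|^2-H(y'')-\delta .
\]
Among the plateau values of $H$ in $[0,\frac14]$, choose $\Omega(w_p(\rho)/\delta)$ values $v_1<v_2<\cdots$ with gaps at least $\delta$. Let $y''_l$ be an interior point of a plateau with value $v_l$. The candidates are the points $(u,v_l)$ in order of increasing $l$, where $u$ runs through a grid of mesh $\sqrt\delta$. The oracle answers $(u,v_l)$ with the local minimizer $b=(u,y''_l)$, at which $f=-\delta$. A later candidate $(\tilde u,v_j)$ is permitted, because $f((\tilde u,v_j),b)=v_j-v_l+|\tilde u-u|^2-\delta\ge0$. \qed
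\end{proof}

\begin{remark}
When $\eta=\infty$, both proofs work with $H$ replaced by $n+1$ times its first coordinate, since every value in $[0,\frac14]$ is then available. So without local optimization, the bounds $O(\delta^{-n})$ and $O(\delta^{-(n+1)/2})$ of Section~\ref{sec:alg} are attained by a linear clause and, for $m\ge n$, by a quadratic clause. This completes Table~\ref{tab}.
\end{remark}

\section{Conclusion}

On sufficiently smooth guarded formulas, local optimization of counterexamples has a worst-case benefit even though it guarantees nothing about the size of any one violation. For branch-and-prune with second-order accurate pruning and $s>m$, it saves a factor of order $\delta^{-(1-m/s)}$. A stationarity tolerance of order $\delta^{1-1/s}$ is necessary and sufficient for the full saving. For CEGIS with $m\ge n$, it reaches the optimal rate $\delta^{-n/2}$ when $s>2m+2$, and fails to when $s<2(m-n+1)$. We have not located the threshold between these two values, and we have not determined the exact CEGIS exponent for $m-n+1<s<2m+2$.

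\end{document}
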